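# The Exact Order of the Robustness Gap of Two-Dimensional Matrix Moduli under Typical Prime Determinant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the left-factor model of the robust multidimensional Chinese remainder theorem (MD-CRT), the guaranteed vector remainder error bound is $\lambda/4$, where $\lambda$ is the minimum distance of the lattice generated by the common left factor $\mathbf M$. For $2\times2$ moduli under a prime determinant constraint $p$, Guo and Xia searched the matrices of determinant exactly $p$ and found numerically that they beat diagonal ones. This paper determines how far that design can be improved in two dimensions and the Euclidean norm. We study the gap between the best $\lambda^2$ and the hexagonal limit $2p/\sqrt3$. For all but an arbitrarily small fraction of large primes, with constants depending on that fraction, we prove that the gap has exact order $p^{1/2}(\log p)^{1/4}$ when $|\det\mathbf M|=p$, and exact order $p^{1/3}(\log p)^{1/6}$ when $|\det\mathbf M|\le p$. The prime-determinant search is therefore suboptimal for almost all primes, and its additive loss in the error bound is unbounded. The proofs are unconditional and use a half-dimensional sieve in $\mathbb Z[\sqrt3]$.

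**Index Terms.** Multidimensional Chinese remainder theorem (MD-CRT), robustness, non-diagonal moduli, shortest vectors, sieve methods.

## I. Introduction

The MD-CRT recovers an integer vector from its vector remainders modulo several integer matrices. Its robust version [1], [2] tolerates small errors in all the vector remainders. A standard design uses the moduli $\mathbf M\mathbf\Gamma_1,\dots,\mathbf M\mathbf\Gamma_L$ with pairwise co-prime $\mathbf\Gamma_i$. Robust reconstruction is then guaranteed for errors below $\lambda_{\mathcal L(\mathbf M)}/4$, while the sampling rates are proportional to $|\det\mathbf M|$.

Guo and Xia [3] asked whether a non-diagonal $2\times2$ matrix with $|\det\mathbf M|\le p$, where $p$ is prime, can give a larger bound than every diagonal one. Their Algorithm 1 finds the best matrix of determinant exactly $p$, and they checked that it wins for all $p<10^5$. This leaves two questions. How good is the best matrix under the constraint? How much is lost by using determinant $p$ only?

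No planar lattice of determinant at most $p$ has $\lambda^2>2p/\sqrt3$. Equality needs the hexagonal lattice, which no $2\times2$ integer matrix generates. Both questions thus concern the distance from this limit. Let $\Delta_{\le}(p)$ and $\Delta_{=}(p)$ be the smallest values of $2p/\sqrt3-\lambda^2$ under $|\det\mathbf M|\le p$ and $|\det\mathbf M|=p$, respectively.

Nearly hexagonal sublattices of $\mathbb Z^2$ have been studied in other settings. Continued fractions give excellent ones for a sparse set of determinants [4], [5]. Mazel, Stuhl and Suhov [6] described the extremal ones through norm equations in $\mathbb Z[e^{i\pi/6}]$. The best general estimate known to us is Krachun's [7], which gives $\Delta_\le(q)=O(q^{2/5})$ for every integer $q$. Equidistribution results for matrices of prescribed determinant [8], [9] give $\Delta_=(p)=O(p^{1-c})$ for some $c>0$. These estimates do not determine the typical size of either gap.

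In this paper, we determine both, including the logarithmic factors. Outside an arbitrarily small fraction of large primes, with constants depending on that fraction,
$$\Delta_\le(p)\asymp p^{1/3}(\log p)^{1/6},\qquad \Delta_=(p)\asymp p^{1/2}(\log p)^{1/4}.$$
The first estimate also holds for integer constraints. For typical constraints, it lowers the exponent $2/5$ to $1/3$ and shows that no further improvement in order is possible.

Following [6], we attach to each matrix an element of $\mathbb Z[\sqrt3]$ that is a relative norm. The lower bounds come from counting such norms. The upper bounds are harder, because they require a norm in almost every window of the smallest possible order of area. For ordinary sums of two squares in short intervals, results of this kind are known [10]–[12]. Our windows are thin regions of $\mathbb Z[\sqrt3]$, and for $\Delta_=$ one coordinate must also be prime. We combine a variance estimate for sieve weights, in the spirit of [10], [13], with Iwaniec's treatment of numbers having two large inert prime factors [14].

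The paper proceeds as follows. Section II collects the tools. Section III relates matrix moduli to norms. Sections IV and V prove the lower and upper bounds. Section VI gives the consequences for the robust MD-CRT and an example, and Section VII concludes.

## II. Preliminaries

All matrices are nonsingular $2\times2$ integer matrices, and lengths are Euclidean. The letters $p$ and $\ell$ denote primes, and $Q$ is a large integer. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ for $A\ll B\ll A$. Implied constants are absolute unless a dependence is indicated. We use Mertens' estimates for primes in residue classes modulo $12$. We also use the Brun–Titchmarsh bound: an interval of length $X\ge2$ contains $O(X/\log X)$ primes.

1) **Lattice:** $\mathcal L(\mathbf M)=\mathbf M\mathbb Z^2$, and $\lambda_{\mathcal L(\mathbf M)}$ is the length of its shortest nonzero vector. We identify the columns of $\mathbf M$ with Gaussian integers $u,v$, so that $\det\mathbf M=\operatorname{Im}(\bar uv)$.

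2) **The ring $\mathcal O=\mathbb Z[\sqrt3]$:** For $\nu=n-m\sqrt3$, put $\nu'=n+m\sqrt3$, $m(\nu)=m$ and $N(\nu)=\nu\nu'$. Every ideal $\mathfrak a$ is principal, and $N\mathfrak a$ is its index. The units are $\pm(2+\sqrt3)^k$, $k\in\mathbb Z$. The primes $2$ and $3$ ramify, the primes $\ell\equiv\pm1\pmod{12}$ split, and the others remain prime.

3) **Boxes:** We identify $\nu$ with $(m,n)\in\mathbb Z^2$, extend $\nu,\nu',m$ linearly to $\mathbb R^2$, and write $|\Omega|$ for the area of a region $\Omega$. A *$Y$-box* is a region $\{|\nu|\le a,\ |\nu'|\le b\}$ with $ab=Y$.

4) **Inert ideals:** Let $\omega=e^{i\pi/3}$. The ring $\mathbb Z[e^{i\pi/6}]=\mathbb Z[i]+\mathbb Z[i]\omega$ is a principal ideal domain containing $\mathcal O$. Put
$$\mathcal P=\{2,3\}\cup\{\ell:\ell\equiv11\ (\mathrm{mod}\ 12)\}.$$
A prime ideal of $\mathcal O$ above $\ell\in\mathcal P$ has norm $\ell$ and remains prime in the larger ring. We call it *inert*. Every other prime ideal of $\mathcal O$ splits there into two complex conjugate primes.

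5) **Typical order:** A function $F$ has *typical order* $\Phi$ over the primes if the following holds. For every $\varepsilon>0$ there is $C$ such that, for all large $Q$, we have $C^{-1}\Phi(p)\le F(p)\le C\Phi(p)$ for all but a fraction at most $\varepsilon$ of the primes in $(Q,2Q]$. Typical order over the integers is defined in the same way.

We need two standard sieve results. In both, $g$ is a multiplicative function on squarefree integers.

**Proposition 1** (Fundamental lemma [15, Lemma 6.3]). *Let $\mathcal A$ be a finite set with subsets $\mathcal A_\ell$ for $\ell<z$. Let $X\ge0$ and $0\le g(\ell)\le\min\{c/\ell,1-1/c\}$. For $d\mid\prod_{\ell<z}\ell$, let $g(d)X+r_d$ be the number of elements of $\mathcal A$ that lie in $\mathcal A_\ell$ for all $\ell\mid d$. For $s\ge1$, the number of elements lying in no $\mathcal A_\ell$ is*
$$(1+O_c(e^{-s}))\,X\prod_{\ell<z}(1-g(\ell))+O\Big(\sum_{d\le z^s}|r_d|\Big).$$

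**Proposition 2** (Half-dimensional sieve [16], [17, Chs. 11 and 14]). *Let $P$ be a product of distinct primes below $z$. Suppose that $0\le g(\ell)<1$ and that, for $2\le a<b$,*
$$\prod_{\ell\mid P,\ a\le\ell<b}(1-g(\ell))^{-1}\le\Big(\frac{\log b}{\log a}\Big)^{1/2}\Big(1+\frac c{\log a}\Big).$$
*Fix $1<s\le2$. There are weights $\xi_d\in\{0,\pm1\}$, supported on $d\mid P$ with $d\le z^s$, such that $\sum_{d\mid k}\xi_d\le\mathbf 1[\gcd(k,P)=1]$ for all $k\ge1$, and*
$$\sum_d\xi_dg(d)\ge(f(s)-o(1))\prod_{\ell\mid P}(1-g(\ell))$$
*as $z\to\infty$, uniformly for fixed $c$. Here, with $\gamma_0$ denoting Euler's constant,*
$$f(s)=\sqrt{\frac{e^{\gamma_0}}{\pi s}}\int_1^s\frac{dt}{\sqrt{t(t-1)}}\gg\sqrt{s-1}.$$

## III. Robustness Gaps and Norms

In this section, we define the two gaps and express them in terms of $\mathcal O$.

### A. The Two Gaps

For a positive integer $q$, let $\lambda_=(q)$ and $\lambda_\le(q)$ be the maxima of $\lambda_{\mathcal L(\mathbf M)}$ under $|\det\mathbf M|=q$ and $|\det\mathbf M|\le q$. Define
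$$\Delta_=(q)=\frac{2q}{\sqrt3}-\lambda_=(q)^2,\qquad \Delta_\le(q)=\frac{2q}{\sqrt3}-\lambda_\le(q)^2.$$
Both are nonnegative, and
$$\Delta_\le(q)=\min_{1\le m\le q}\Big\{\frac{2(q-m)}{\sqrt3}+\Delta_=(m)\Big\}.\tag{1}$$

The best diagonal matrix under the constraint $p$ has minimum distance $k=\lfloor\sqrt p\rfloor$. The strict advantage observed in [3] holds for every prime. Take the columns $[1,k]^\top$ and $[0,p]^\top$. Since $p\ge k^2+1$, every lattice vector that is not a multiple of the first column has length at least $p/\sqrt{k^2+1}\ge\sqrt{k^2+1}$. Hence $\lambda_=(p)>k$.

### B. From Matrix Moduli to Norms

For $u,v\in\mathbb Z[i]$, put $m=\operatorname{Im}(\bar uv)$ and $n=|u|^2+|v|^2-\operatorname{Re}(\bar uv)$. Direct expansion gives
$$|v-\omega u|^2=n-m\sqrt3,\qquad |v-\bar\omega u|^2=n+m\sqrt3.\tag{2}$$
Call a nonzero $\nu\in\mathcal O$ *realizable* if $\nu=\alpha\bar\alpha$ for some $\alpha=v-\omega u\in\mathbb Z[e^{i\pi/6}]$. Then $\nu,\nu'>0$, and $m(\nu)$ is the determinant of the columns $u,v$. Products of realizable elements are realizable. The next lemma is a quantitative form of the correspondence in [6].

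**Lemma 1.** *Let $m\ge1$.*

*(a) If $\nu$ is realizable and $m(\nu)=m$, then $\Delta_=(m)\le\frac23\sqrt{N(\nu)}$.*

*(b) There is a realizable $\nu$ with $m(\nu)=m$ and $\nu\le13\,\Delta_=(m)^2/\lambda_=(m)^2$.*

*Proof.* (a) Let $\nu=|v-\omega u|^2$. Write the real-linear map that sends $1,\omega$ to $u,v$ as $x\mapsto ax+b\bar x$. By (2), $|a|^2=\nu'/3$ and $|b|^2=\nu/3$. Nonzero elements of $\mathbb Z[\omega]$ have modulus at least $1$, so the lattice generated by $u,v$ satisfies
$$\lambda^2\ge(|a|-|b|)^2\ge\frac{\nu'-\nu}3-\frac23\sqrt{\nu\nu'}=\frac{2m}{\sqrt3}-\frac23\sqrt{N(\nu)}.$$

(b) Take a reduced basis $u,v$ of an optimal lattice, and let $\lambda=|u|=\lambda_=(m)$. Write $v/u=x+iy$. After replacing $(u,v)$ by $(\bar u,-\bar v)$ if necessary, we have $0\le x\le1/2$, $x^2+y^2\ge1$ and $y=m/\lambda^2$. Put
$$t=y-\frac{\sqrt3}2=\frac{\sqrt3\,\Delta_=(m)}{2\lambda^2}.$$
If $y\ge1$, then $1/2-x\le1/2\le4t$. If $y<1$, then
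$$\tfrac12-x\le2(\tfrac14-x^2)\le2(y^2-\tfrac34)\le4t.$$
In both cases, $\nu=|v-\omega u|^2\le17\lambda^2t^2\le13\Delta_=(m)^2/\lambda^2$. ∎

**Lemma 2.** *(a) If $\nu$ is realizable, no $\ell\in\mathcal P$ divides $N(\nu)$ exactly once.*

*(b) If $\nu,\nu'>0$, the number of inert prime factors of $\nu$, counted with multiplicity, is even. If this number is zero, $\nu$ is realizable.*

*Proof.* An inert prime divides $\alpha$ and $\bar\alpha$ equally often, which gives (a).

For (b), note that $n^2-3m^2$ is never $3$ modulo $4$ or $2$ modulo $3$. Hence every generator of an inert prime has negative norm. Every other prime ideal has a realizable generator, which has positive norm, and all units have norm $1$. The parity claim now follows from $N(\nu)>0$.

If there is no inert factor, $\nu$ is a product of realizable elements and a positive unit. This unit is realizable because $2\pm\sqrt3=|1\pm e^{i\pi/6}|^2$. ∎

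### C. Counting in Thin Regions

The following estimates do not depend on the shape of the box.

**Lemma 3.** *Let $\Omega$ be a convex subset of a $Y$-box, $Y\ge2$, and let $\mathfrak a$ be a nonzero ideal.*

*(a) Each residue class modulo $\mathfrak a$ has $|\Omega|/N\mathfrak a+O(1+\sqrt{Y/N\mathfrak a})$ elements in $\Omega$.*

*(b) $\Omega$ contains $O(Y/N\mathfrak a)$ nonzero elements of $\mathfrak a$.*

*(c) For each prime $5\le\ell<Y^{1/20}$, remove a set of classes of $\mathcal O$ modulo $\ell^2$ of density $g(\ell)\le3/\ell$. Then $O\big(Y\prod_\ell(1-g(\ell))\big)$ elements of $\mathcal O\cap\Omega$ remain.*

*Proof.* Let the box be $\{|\nu|\le a,\ |\nu'|\le b\}$. After multiplication by a unit, a generator $\gamma$ of $\mathfrak a$ satisfies $a/|\gamma|\asymp b/|\gamma'|\asymp\sqrt{Y/N\mathfrak a}$. For any $\nu_0$, the convex set $(\Omega-\nu_0)/\gamma$ has area $|\Omega|/N\mathfrak a$ and diameter $O(\sqrt{Y/N\mathfrak a})$. Counting its integer points gives (a).

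Part (b) follows from (a) when $N\mathfrak a\le Y$. Otherwise there are no such elements.

For (c), apply Proposition 1 with $s=1$. There are $d^4$ classes modulo $d^2$, so (a) gives $r_d\ll d^4\sqrt Y$. The total remainder is $O(Y^{3/4})$. This is acceptable because the product is $\gg(\log Y)^{-3}$. ∎

## IV. Lower Bounds on the Robustness Gaps

We first show that few determinant constraints admit a small gap.

**Theorem 1.** *Let $Q$ be large and $Q^{1/4}\le X\le Q^{2/3}$. Among the integers $q$ and the primes $p$ in $(Q,2Q]$,*
$$\#\{q:\Delta_\le(q)\le X\}\ll\frac{X^3}{(\log Q)^{1/2}},\qquad \#\{p:\Delta_\le(p)\le X\}\ll\frac{X^3}{(\log Q)^{3/2}},\tag{3}$$
$$\#\{p:\Delta_=(p)\le X\}\ll\frac{X^2}{(\log Q)^{3/2}}.\tag{4}$$

*Proof.* Suppose that $\Delta_\le(q)\le X$. By (1), some $m\in[q-X,q]$ has $\Delta_=(m)\le X$, and hence $\lambda_=(m)^2\ge Q$. Lemma 1(b) gives a realizable $\nu$ with $m(\nu)=m$ and
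$$0<\nu\le13X^2/Q,\qquad 0<\nu'=\nu+2\sqrt3m\le8Q.$$
Thus $\nu$ lies in a fixed $Y$-box with $Y=104X^2$.

For $\ell\equiv11\pmod{12}$, the ring $\mathcal O/\ell^2\mathcal O$ is isomorphic to $(\mathbb Z/\ell^2\mathbb Z)^2$, and $N$ becomes the product of the two coordinates. The classes excluded by Lemma 2(a) therefore have density $(2/\ell)(1-1/\ell)^2$. By Lemma 3(c), the box contains $O(X^2/\sqrt{\log Q})$ realizable elements. Each of them accounts for $O(X)$ integers $q$, of which $O(X/\log Q)$ are prime. This proves (3).

If $\Delta_=(p)\le X$, we can take $m=p$. We may then also remove the classes with $\ell\mid m(\nu)$, for every $5\le\ell<Y^{1/20}$. This adds $1/\ell+O(\ell^{-2})$ to each density and saves a further factor of order $\log Q$. Since $\nu$ determines $p$, (4) follows. ∎

## V. Matching Upper Bounds

In this section, we show that almost every window $\{q-G<m(\nu)\le q,\ 0<\nu\le H\}$ contains a realizable element once $GH$ is a large multiple of $\sqrt{\log Q}$, for the two window shapes needed. A parameter $\kappa$ distinguishes them:

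- $\kappa=0$, for $\Delta_\le$: $G=\lceil Q^{1/3}(\log Q)^{1/6}\rceil$, and $q$ runs over the integers.
- $\kappa=1$, for $\Delta_=$: $G=1$, and $q$ runs over the primes.

We choose the parameters in the following order. First fix $0<\delta\le1/40$. Next fix $0<\eta\le\delta/4$ so small that
$$\theta:=\delta^{-1}\eta^{-2}e^{-\delta/(4\eta)}\le\delta\eta.\tag{5}$$
Then take $K\ge1$ large in terms of $\delta,\eta$, and $Q$ large in terms of all three. Put
$$H=\frac{K\sqrt{\log Q}}G,\qquad Y=8QH,\qquad z_0=Y^\eta,\qquad z=Y^{1/2-2\delta}.$$
In both cases $\log Y\asymp\log Q$. The parallelogram
$$\Omega=\{Q<m(\nu)\le2Q,\ 0<\nu\le H\}$$
has area $QH$. On it $0<\nu'\le8Q$, so it lies in a $Y$-box. Sums over $\Omega$ run over its integer points.

### A. A Sieve Weight

For $\ell<z_0$, let $\mathcal U_\ell$ be the set of classes $\nu$ modulo $\ell$ that satisfy two conditions: $\ell\nmid N(\nu)$ if $\ell\in\mathcal P$, and $\ell\nmid m(\nu)$ if $\kappa=1$. Let $\rho_\ell$ be its density, which is positive. Call $\nu$ *admissible* if it lies in $\mathcal U_\ell$ for all $\ell<z_0$. Put
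$$V=\prod_{\ell<z_0}\rho_\ell,\qquad U=\prod_{\ell<z_0}(1-1/\ell)^\kappa.$$
Mertens' estimates give
$$U\asymp(\eta\log Q)^{-\kappa},\qquad V/U\asymp(\eta\log Q)^{-1/2}.\tag{6}$$

Let $P$ be the product of the primes of $\mathcal P$ in $[z_0,z)$. For $\ell\mid P$, the condition $\ell\mid N(\nu)$ has density $g(\ell)=(2\ell-1)/\ell^2$. The hypothesis of Proposition 2 holds with an absolute $c$. Take its weights with $z^s=Y^{1/2-\delta}$, so that $s-1\ge2\delta$. Then
$$\Lambda:=\sum_d\xi_dg(d)\gg\sqrt{\delta\eta},\qquad \sum_{d\mid P}g(d)\ll\eta^{-1/2}.\tag{7}$$

For $\nu\in\Omega$, define
$$\psi(\nu)=\mathbf 1[\nu\text{ is admissible}]\sum_{d\mid N(\nu)}\xi_d,$$
and put $\psi=0$ outside $\Omega$. We have $\psi\le1$, and $\psi(\nu)>0$ only if $N(\nu)$ has no prime factor from $\mathcal P$ below $z$. A positive integer up to $Y$ has at most $1/\eta$ prime factors that are at least $z_0$. Hence $|\psi|\le2^{1/\eta}$.

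### B. Mean and Variance over the Windows

Two points of one window differ by an element of
$$\mathcal H=\{h\in\mathcal O:|m(h)|<G,\ |h|<H\}.$$
If $\kappa=0$, this set lies in a $4GH$-box. If $\kappa=1$, it consists of the ordinary integers in $(-H,H)$. In both cases $\#\mathcal H\ll GH$, and $|N(h)|<z_0$ on $\mathcal H$.

For $h\in\mathcal H$, let $\rho_\ell(h)$ be the density of $\mathcal U_\ell\cap(\mathcal U_\ell-h)$. Put
$$\sigma_\ell(h)=(1-1/\ell)^\kappa\frac{\rho_\ell(h)}{\rho_\ell^2},\qquad \sigma(h)=\prod_{\ell<z_0}\sigma_\ell(h).$$

**Lemma 4.** *We have*
$$\sum_\nu\psi(\nu)=(1+O(\theta))QHV\Lambda,\qquad \sum_\nu\psi(\nu)^2\ll_\eta QHV.\tag{8}$$
*For every nonzero $h\in\mathcal H$,*
$$\sum_\nu\psi(\nu)\psi(\nu+h)\le(1+O(\theta))\,Q(H-|h|)\,\sigma(h)\frac{V^2\Lambda^2}U+O_\eta(Y^{1-\delta/4}).\tag{9}$$

*Proof.* We begin with (9). The region $\Omega_h=\Omega\cap(\Omega-h)$ is convex and has area at most $Q(H-|h|)$. If some $\rho_\ell(h)$ is zero, the sum vanishes. Otherwise $1-\rho_\ell(h)\le\min\{6/\ell,24/25\}$ for all $\ell<z_0$.

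Fix $d_1,d_2$ in the support of $\xi$, and let $d=\operatorname{lcm}(d_1,d_2)\le Y^{1-2\delta}$. Consider the points of $\Omega_h$ with $d_1\mid N(\nu)$ and $d_2\mid N(\nu+h)$. For $\ell\mid d$, write $(\ell)=\mathfrak p\mathfrak p'$.

- If $\ell$ divides only one of $d_1,d_2$, the condition at $\ell$ has density $g(\ell)$. Its indicator is a signed sum of three indicators of classes, modulo $\mathfrak p$, $\mathfrak p'$ and $(\ell)$.
- If $\ell$ divides both, the condition defines exactly two classes modulo $\ell$, because $\ell\nmid N(h)$. Its density is $2/\ell^2\le g(\ell)^2$.

The joint density $g(d_1,d_2)$ is thus at most $g(d_1)g(d_2)$, with equality when $d_1,d_2$ are co-prime.

We apply Proposition 1 to these points, with $s=\delta/(4\eta)$, removing those outside $\mathcal U_\ell\cap(\mathcal U_\ell-h)$ for $\ell<z_0$. For a squarefree product $k$ of such primes, being removed at every $\ell\mid k$ is a union of at most $k^2$ classes modulo $k$. The conditions at $d$ form a signed sum of at most $3^{1/\eta}$ classes modulo ideals of norm at least $d$. Lemma 3(a) therefore gives $r_k\ll_\eta k^2\sqrt{Y/d}$.

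Each $d$ arises from at most $3^{1/\eta}$ pairs $(d_1,d_2)$. The total remainder is thus
$$\ll_\eta\sum_{k\le Y^{\delta/4}}k^2\sum_{d\le Y^{1-2\delta}}\sqrt{Y/d}\ll Y^{1-\delta/4}.$$

Since $\prod_{\ell<z_0}\rho_\ell(h)=\sigma(h)V^2/U$, the main term is $|\Omega_h|\sigma(h)V^2/U$ times
$$\sum_{d_1,d_2}\xi_{d_1}\xi_{d_2}\,g(d_1,d_2)\big(1+O(e^{-\delta/(4\eta)})\big)=\Lambda^2+O\Big(\frac{e^{-\delta/(4\eta)}+z_0^{-1}}\eta\Big).$$
Here we used (7), and we bounded the pairs with a common factor by means of $\sum_{\ell\mid P}g(\ell)^2\ll1/z_0$. As $\Lambda^2\gg\delta\eta$, the right side is $(1+O(\theta))\Lambda^2$. This proves (9).

The same calculation on $\Omega$, with the single condition $d\mid N(\nu)$ and the sets $\mathcal U_\ell$, gives
$$\sum_\nu\psi(\nu)=QHV\big(\Lambda+O(\eta^{-1/2}e^{-\delta/(4\eta)})\big)+O_\eta(Y^{1-\delta/4}).$$
This implies the first part of (8). The case $d=1$ shows that $\Omega$ has $O(QHV)$ admissible points. Together with $|\psi|\le2^{1/\eta}$, this gives the second part. ∎

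We next average the factor $\sigma(h)$. Put $T(h)=(G-|m(h)|)(H-|h|)$.

**Lemma 5.** *As $Q\to\infty$,*
$$\sum_{h\in\mathcal H\setminus\{0\}}T(h)\sigma(h)\le(1+o(1))G^2H^2.$$

*Proof.* If $\kappa=0$, the mean of $\rho_\ell(h)$ over $h\in\mathcal O/\ell\mathcal O$ is $\rho_\ell^2$. If $\kappa=1$, every nonzero value of $m$ modulo $\ell$ allows the same number of values of $n$ in $\mathcal U_\ell$. The mean of $\rho_\ell(h)$ over $h\in\mathbb Z/\ell\mathbb Z$ is then $\rho_\ell^2/(1-1/\ell)$. In both cases $\sigma_\ell$ has mean $1$.

We have $\sigma_\ell=1$ for $\ell\notin\mathcal P$, and always $\sigma_\ell(h)=1+O(1/\ell)$. If $\ell\in\mathcal P$ and $\ell\nmid N(h)$, the conditions $\ell\mid N(\nu)$ and $\ell\mid N(\nu+h)$ share only $O(1)$ classes. In that case $\sigma_\ell(h)=1+O(\ell^{-2})$.

Fix a large $w$, and let $\sigma^{(w)}=\prod_{\ell\le w}\sigma_\ell$. For an absolute constant $c$,
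$$\sigma(h)\le(1+O(1/w))\,\sigma^{(w)}(h)\sum_{d\mid N(h)}\frac{c^{j(d)}}d.$$
Here $d$ runs over squarefree products of primes of $\mathcal P$ above $w$, and $j(d)$ is the number of prime factors of $d$.

Consider first $d=1$. The function $\sigma^{(w)}$ is periodic with mean $1$. If $\kappa=1$, this gives $\sum_hT(h)\sigma^{(w)}(h)=H^2+O_w(H)$. If $\kappa=0$, write
$$T(h)=\int_0^G\!\!\int_0^H\mathbf 1[\,|m(h)|<a,\ |h|<b\,]\,db\,da.$$
By Lemma 3(a), the sum of $\sigma^{(w)}$ over the indicated parallelogram is $4ab+O_w(\sqrt{GH})$. Since $GH\to\infty$, both cases give $\sum_hT(h)\sigma^{(w)}(h)=(1+o(1))G^2H^2$.

Now let $d>1$. There are $O(2^{j(d)}GH/d)$ nonzero $h\in\mathcal H$ with $d\mid N(h)$. For $\kappa=1$, this holds because $d\mid h$. For $\kappa=0$, the element $h$ lies in one of the $2^{j(d)}$ ideals of norm $d$, and Lemma 3(b) applies. Since $T\le GH$ and $\sigma^{(w)}\le(\log w)^{O(1)}$, these terms contribute
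$$\ll(\log w)^{O(1)}G^2H^2\sum_{d>w}\frac{(2c)^{j(d)}}{d^2}\ll w^{-1/2}G^2H^2.$$
Letting $Q\to\infty$ and then $w\to\infty$ proves the lemma. ∎

Define the window sums and their expected size by
$$S(q)=\sum_{q-G<m(\nu)\le q}\psi(\nu),\qquad \mu=\frac{GHV\Lambda}U.$$
By (6) and (7),
$$\mu\gg K\sqrt\delta.\tag{10}$$

**Lemma 6.** *We have $S(q)\ge\mu/2$ for all but $O(\delta Q/(\log Q)^\kappa)$ of the integers ($\kappa=0$) or primes ($\kappa=1$) in $(Q,2Q]$.*

*Proof.* If $\kappa=0$, let $\mathcal Q$ be the set of integers in $(Q,2Q+G)$. If $\kappa=1$, let it be the set of integers in $(Q,2Q]$ with no prime factor below $z_0$. This set contains the support of $S$ and all the values of $q$ under consideration. Its size is $(1+O(\theta))QU$, by Proposition 1 when $\kappa=1$.

Each point lies in $G$ windows, so (8) gives
$$\sum_qS(q)=(1+O(\theta))QU\mu.$$
Two points differing by $h\in\mathcal H$ share $G-|m(h)|$ windows. Lemmas 4 and 5 therefore give
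$$\sum_qS(q)^2\le(1+O(\theta))QU\mu^2+O_\eta(GQHV)+O_\eta(G^2HY^{1-\delta/4}).$$
Here $GQHV=QU\mu/\Lambda\ll_{\delta,\eta}QU\mu^2/K$. Also $G^2HY=8K^2Q\log Q$, so the last term is $o(QU\mu^2)$. Consequently,
$$\sum_{q\in\mathcal Q}(S(q)-\mu)^2\le\big(O(\theta)+O_{\delta,\eta}(1/K)\big)QU\mu^2.$$
For large $K$, the right side is $O(\delta\eta QU\mu^2)$ by (5). The lemma follows from Chebyshev's inequality and (6). ∎

### C. Elements with Two Inert Prime Factors

A point of positive weight need not be realizable. Let $\mathcal E$ be the set of non-realizable $\nu\in\Omega$ with $\psi(\nu)>0$, where for $\kappa=1$ we also require $m(\nu)$ to be prime. As in [14], the size of this set carries a factor $\delta^{3/2}$, which is small against the factor $\delta^{1/2}$ in (10). A bound for its total size will therefore suffice.

**Lemma 7.** *We have $\#\mathcal E\ll\delta^{3/2}\,Y/(\log Y)^{1/2+\kappa}$.*

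*Proof.* Let $\nu\in\mathcal E$. All its inert prime factors have norm at least $z$, and $N(\nu)\le Y<z^4$. By Lemma 2(b), there are exactly two. Thus $(\nu)=\mathfrak m\mathfrak p_1\mathfrak p_2$, where $\mathfrak m$ has no inert factor and
$$z\le N\mathfrak p_1\le\sqrt Y,\qquad N\mathfrak p_2\ge N\mathfrak p_1,\qquad N\mathfrak m\le Y/z^2=Y^{4\delta}.$$

Fix $\mathfrak m$, $\mathfrak p_1$ and a generator $\gamma$ of $\mathfrak m\mathfrak p_1$. The element $\beta=\nu/\gamma$ lies in a fixed $Y_1$-box, where $Y_1=Y/|N(\gamma)|\ge z$. Moreover, $|N(\beta)|$ is a prime that is at least $z$.

For each $5\le\ell<Y_1^{1/20}$ with $\ell\nmid N\mathfrak m$, we may therefore remove the classes with $\ell\mid N(\beta)$. If $\kappa=1$, we also remove those with $\ell\mid m(\gamma\beta)$. Multiplication by $\gamma$ permutes the classes modulo $\ell$. Hence the removed density is at most $3/\ell$ and equals
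$$\frac{\kappa+2\cdot\mathbf 1[\ell\equiv\pm1\ (\mathrm{mod}\ 12)]}\ell+O(\ell^{-2}).$$
By Lemma 3(c), the number of possible $\beta$ is
$$\ll\frac{Y}{N\mathfrak m\,N\mathfrak p_1\,(\log Y)^{1+\kappa}}\prod_{\ell\mid N\mathfrak m}\Big(1+\frac8\ell\Big).$$

It remains to sum over $\mathfrak p_1$ and $\mathfrak m$. First,
$$\sum_{\mathfrak p_1}\frac1{N\mathfrak p_1}\le2\sum_{z\le\ell\le\sqrt Y}\frac1\ell\ll\delta.$$
Second, the prime factors of $\mathfrak m$ have norm $\ell\equiv1\pmod{12}$ or norm $\ell^2$. An Euler product bound gives
$$\sum_{\mathfrak m}\frac1{N\mathfrak m}\prod_{\ell\mid N\mathfrak m}\Big(1+\frac8\ell\Big)\ll\prod_{\substack{\ell\le Y^{4\delta}\\ \ell\equiv1\ (\mathrm{mod}\ 12)}}\Big(1+\frac2\ell\Big)\ll\sqrt{\delta\log Y}.$$
Combining the three estimates proves the lemma. ∎

### D. The Exact Orders

We can now prove the main result.

**Theorem 2.** *Over the primes, $\Delta_=(p)$ has typical order $p^{1/2}(\log p)^{1/4}$. Both over the primes and over the integers, $\Delta_\le(q)$ has typical order $q^{1/3}(\log q)^{1/6}$.*

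*Proof.* There are $\asymp Q/\log Q$ primes in $(Q,2Q]$. For the lower bounds, take $X=tQ^{1/3}(\log Q)^{1/6}$ in (3) and $X=tQ^{1/2}(\log Q)^{1/4}$ in (4). The exceptional fractions are $O(t^3)$ and $O(t^2)$, which are arbitrarily small for small $t$.

We turn to the upper bounds. By Lemma 7 and (10), the number of windows containing at least $\mu/2$ elements of $\mathcal E$ is at most
$$\frac{2G\,\#\mathcal E}\mu\ll\frac{\delta^{3/2}\,Q\,GH}{K\sqrt\delta\,(\log Q)^{1/2+\kappa}}=\frac{\delta Q}{(\log Q)^\kappa}.$$
Call $q$ *exceptional* if its window is one of these or if $S(q)<\mu/2$. By Lemma 6, the exceptional fraction of the integers ($\kappa=0$) or primes ($\kappa=1$) in $(Q,2Q]$ is $O(\delta)$. Since $\psi\le1$, the window of every other such $q$ contains a point of positive weight outside $\mathcal E$. This point is realizable and has norm at most $Y$.

For $\kappa=1$, Lemma 1(a) shows that every non-exceptional prime satisfies
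$$\Delta_=(p)\le\tfrac23\sqrt Y\le2\sqrt K\,Q^{1/2}(\log Q)^{1/4}.$$
For $\kappa=0$, we have $Y\le8KG^2$. By (1) and Lemma 1(a), every non-exceptional integer satisfies
$$\Delta_\le(q)\le\frac{2G}{\sqrt3}+\frac23\sqrt Y\le4\sqrt K\,G.$$

Finally, we transfer the last bound to primes. For $q\le p$, we have $\Delta_\le(p)\le\Delta_\le(q)+2(p-q)/\sqrt3$. So if a prime $p\in(Q+G,2Q]$ has $\Delta_\le(p)>(4\sqrt K+2)G$, all $G$ integers in $(p-G,p]$ are exceptional. There are $O(\delta Q)$ exceptional integers, and each arises in this way from $O(G/\log Q)$ primes. Hence there are $O(\delta Q/\log Q)$ such primes. The primes in $(Q,Q+G]$ are negligible.

All the constants in these exceptional fractions are absolute, so choosing $\delta$ small completes the proof. ∎

## VI. Consequences for the Robust MD-CRT

Consider the two-dimensional left-factor model. Let $\tau_=(p)=\lambda_=(p)/4$ be the error bound produced by Algorithm 1 of [3]. Let $\tau_\le(p)=\lambda_\le(p)/4$ be the best such bound under the determinant constraint. By [3, Corollary 2], two-stage reconstruction does not increase the bound in this model. Put $\tau_{\rm hex}(p)=(4/3)^{1/4}\sqrt p/4$, which is asymptotically about $1.0746$ times the best diagonal bound.

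**Corollary 1.** *Over the primes, $\tau_{\rm hex}(p)-\tau_\le(p)$ has typical order $((\log p)/p)^{1/6}$, and $\tau_\le(p)-\tau_=(p)$ has typical order $(\log p)^{1/4}$. Only $O(Q^{4/5})$ primes in $(Q,2Q]$ satisfy $\tau_=(p)=\tau_\le(p)$.*

*Proof.* For either design,
$$\tau_{\rm hex}-\tau=\frac{\Delta}{16(\tau_{\rm hex}+\tau)}\asymp\frac\Delta{\sqrt p}.$$
The first two claims now follow from Theorem 2.

For the last claim, we use [7, Theorem 2]. For every large $r$, it gives a non-obtuse triangle in $\mathbb Z^2$ with all sides at least $r$ and doubled area $\sqrt3r^2/2+O(r^{4/5})$. Its two shortest sides form a reduced basis, so $\Delta_\le(q)\ll q^{2/5}$ for all $q$. If $\tau_=(p)=\tau_\le(p)$, then $\Delta_=(p)\ll Q^{2/5}$, and (4) applies. ∎

**Example 1.** For $p=3257$, the hexagonal limit on $\lambda^2$ is about $3760.86$, and the search in [3, Example 1] gives $\lambda^2=3730$. Consider instead $\nu=5624-3247\sqrt3$. Its norm is the prime $349\equiv1\pmod{12}$, so it is realizable by Lemma 2. A corresponding matrix is
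$$\mathbf M=\begin{pmatrix}61&27\\4&55\end{pmatrix},\qquad \det\mathbf M=3247.$$
Its columns have squared lengths $3737$ and $3754$ and inner product $1867<3737/2$. They form a reduced basis, so $\lambda_{\mathcal L(\mathbf M)}^2=3737$. This matrix gives a larger error bound at a lower sampling rate.

## VII. Conclusion

For the two-dimensional left-factor model with the Euclidean norm, we have found the typical order of the gap between the best integer matrix and the hexagonal limit. It is $p^{1/3}(\log p)^{1/6}$ under the constraint $|\det\mathbf M|\le p$, and $p^{1/2}(\log p)^{1/4}$ when the determinant must equal $p$. The error bound of the prime-determinant design can thus typically be raised by an amount of order $(\log p)^{1/4}$, and by no more.

Some exceptional constraints must be allowed. For example, the units $(2-\sqrt3)^k$ and Lemma 1(a) give gaps of at most $2/3$ at $q=1,4,15,56,\dots$. The worst-case orders of the two gaps, and their analogues in higher dimensions, are not determined here.
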